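\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{enumitem}
\setlist{nosep}
\setlist[enumerate]{label=(\roman*)}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Rate-Matching Algorithms from Lipschitz Optimization Flows\\ for Linearly Coupled Convex Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Optimization methods are often designed as differential equations, but turning such a flow into an equally fast algorithm usually takes a second proof. We show that no second proof is needed for problems made of finitely many smooth convex functions and a known linear coupling, which need not be symmetric or monotone. Suppose that an $\ell$-Lipschitz flow, possibly nonlinear and time-varying, has worst-case accuracy $\varepsilon$ at time $T$ in every dimension. Then an explicit momentum method has accuracy $\varepsilon+\delta$ after $19\ell T+\log(1/\delta)+O(1)$ evaluations of each gradient, on functions whose smoothness constants are a quarter of those allowed for the flow. Linear algebra with the coupling is not counted. We assume no contraction property and no Lyapunov function. The coefficients of the method come from a semidefinite program, whose dual gives a matching lower bound for all deterministic algorithms in high dimension, up to the same factor of four and one round of queries. Finally, for linear time-varying flows, we construct an implicit discretization that nearly preserves a given dimension-free guarantee on any time grid, with an arbitrarily small margin in smoothness.
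\end{abstract}

\section{Introduction}

\paragraph*{Problem statement and motivation}

An \emph{optimization flow} is a system of ODEs whose trajectories solve an optimization problem. Flows are often easier to design than algorithms, and \citet{SBC} asked for a general way to carry their properties over to discrete time. The central property is speed. A flow with Lipschitz constant $\ell$ that runs for time $T$ ought to be worth about $\ell T$ gradient evaluations. An algorithm that achieves this is called \emph{rate-matching}.

Classical error analysis is far from giving this, because its constants grow exponentially with $\ell T$. \citet{CVB} proposed contraction theory as the remedy. For a flow that contracts at rate $\gamma$, they bound the convergence of both Euler methods directly, with order $\ell^2/\gamma^2$ explicit steps per digit of accuracy. Contraction is a strong requirement, however, and it can fail for accelerated flows (Remark~\ref{rem:acconest}).

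We ask whether any such requirement is necessary. \emph{Does the convergence guarantee of a flow, however it was proved, imply that a rate-matching algorithm exists?} For minimizing one convex function with the usual error measures, optimal algorithms are already known. We therefore study an arbitrary linear coupling of several convex functions. This includes bilinear saddle problems, linear constraints, and network games, where a positive answer has to produce the algorithm as well.

\paragraph*{Literature review}

The transfer results that we know of assume a particular structure in the continuous-time proof. Examples are Lyapunov functions of a prescribed form \citep{WRJ,USM}, circuit dissipativity \citep{BPRS}, and contraction \citep{CVB}. Natural discretizations of a fast flow can lose its speed, as the heavy-ball method does \citep{GTD}; see also \citet{PT}. Lower bounds for classes of continuous-time dynamics are given by \citet{MJ}.

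For one function, performance estimation \citep{DT,THG} has led to exactly optimal methods and matching lower bounds for the standard error measures \citep{KF,Drori,DrT,GJP}. In those cases the known results are sharper than ours. Convex programs for designing linear time-invariant algorithms appear in \citet{SE}. Coupled problems have been treated class by class, e.g., by \citet{KGR}, who also count products with the coupling matrix.

We build on several earlier ideas. Our algorithm uses estimate sequences \citep{Nes}. Our hard functions reveal one block of coordinates per round, as in \citet{Nes}, \citet{DrT}, and the parallel lower bounds of \citet{Nem}. The overall strategy parallels \citet{LMRSS}, who compare continuous and discrete quantum query models through one semidefinite program.

\paragraph*{Contributions}

All results concern smooth convex functions with a known linear coupling, and worst-case guarantees that hold in every dimension. Cost is measured in gradient evaluations.
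\begin{itemize}
\item For every such problem class we give a semidefinite program with value $v_N$. An explicit method gets arbitrarily close to error $v_N$ on $1$-smooth functions with $N$ evaluations of each gradient. In high dimension, no deterministic algorithm beats $v_N$ on $4$-smooth functions with $N-1$ rounds of parallel queries (Theorems~\ref{th:upper} and~\ref{th:lower}).
\item Our main result is that this method, on $1$-smooth functions, matches the rate of every Lipschitz flow on $4$-smooth functions (Theorem~\ref{th:main}). The method depends on the problem class and does not follow the trajectories of the flow.
\item If any Lipschitz flow converges exponentially to the solution on the $4$-smooth class, then the \emph{coupling} satisfies a weighted one-sided Lipschitz inequality. For small margins, the attainable rate has the order of the square root of the margin in this inequality (Theorem~\ref{th:sqrt}).
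\item For linear time-varying flows, we give an implicit scheme that keeps the linear dynamics of the flow. It inherits a given distance or function-value guarantee on any time grid, up to an arbitrarily small additive loss. It needs a margin in smoothness, and function-value terms are multiplied by that margin (Theorem~\ref{th:linear}).
\end{itemize}

\paragraph*{Paper organization}
Section~\ref{sec:prelim} defines the problems and flows. Section~\ref{sec:program} studies algorithms, Section~\ref{sec:flows} compares them with flows, and Section~\ref{sec:linear} discretizes linear flows. Section~\ref{sec:concl} concludes. The theorems are proved in the Appendix.

\section{Preliminaries and notation}
\label{sec:prelim}

\subsection{Notation and definitions}

Variables are matrices with $n$ columns, and we call $n$ the \emph{dimension}. They carry the Frobenius inner product and norm. Coefficient matrices act on the left, do not depend on $n$, and carry the operator norm. A function is \emph{$L$-smooth} if its gradient is $L$-Lipschitz.

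A \emph{problem class} is given by matrices $Y_i,U_i\in\R^{p_i\times p}$ and numbers $c_i\ge0$ for $i=1,\dots,m$, and a matrix $R$ with $p$ columns. An \emph{$L$-smooth instance} consists of convex $L$-smooth functions $f_i:\R^{p_i\times n}\to\R$ and a solution $\theta\in\R^{p\times n}$ of
\begin{equation}\label{eq:problem}
\nabla f_i(Y_i\theta)=U_i\theta,\qquad i=1,\dots,m.
\end{equation}
A solver knows the class, does not know $\theta$, and can evaluate the gradients. It returns $(\hat r,\hat y^1,\dots,\hat y^m)$, with error
\begin{equation}\label{eq:error}
\E=\norm{\hat r-R\theta}^2+\sum_ic_iD_i(\hat y^i),\qquad
D_i(y)=f_i(y)-f_i(Y_i\theta)-\ip{U_i\theta}{y-Y_i\theta}.
\end{equation}
Some examples follow.
\begin{itemize}
\item Convex minimization has $m=p=1$, $Y_1=1$, $U_1=0$, $R=0$ and $c_1=1$.
\item Minimization of $f_1(x)+\frac\mu2\norm x^2$, measured in distance, has $Y_1=1$, $U_1=-\mu$, $R=1$ and $c_1=0$.
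\item The saddle problem $f_1(x)+\ip{Kx}{y}-f_2(y)$ has $\theta=(x,y)$, $U_1\theta=-K^\top y$ and $U_2\theta=Kx$.
\item A network game $\nabla f_i(x_i)+\sum_jM_{ij}x_j=0$ has $\theta=(x_i)_i$ and $U_i\theta=-\sum_jM_{ij}x_j$, with $M$ arbitrary.
\end{itemize}
Unequal smoothness constants are normalized by rescaling $f_i$, $U_i$ and $c_i$. We write $Y$, $U$ and $\nabla f$ for the stacked objects, and set $\Gamma=\max\{1,\norm Y,\norm U,c_1,\dots,c_m\}$.

An \emph{$\ell$-Lipschitz flow} specifies, for every $n$, a finite-dimensional normed state space and a system
\begin{equation}\label{eq:flow}
\dot z=F\bigl(t,z,\nabla f(C(z))\bigr),\qquad z(0)=0,\qquad(\hat r,\hat y)=O(z(T)).
\end{equation}
Here $C$ and $O$ are $1$-Lipschitz, $C(0)=0$, and $F$ is continuous with
\[
\norm{F(t,0,0)}\le\ell,\qquad\norm{F(t,z,g)-F(t,z',g')}\le\ell\bigl(\norm{z-z'}+\norm{g-g'}\bigr).
\]
These maps may depend arbitrarily on the class and on $n$, but not on the instance. The flow has \emph{accuracy $\varepsilon$ at time $T$ on $L$-smooth instances} if $\E\le\varepsilon^2$ for every such instance with $\norm\theta\le1$, in every dimension.

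\subsection{Review of basic results}

\begin{lemma}[Weighted interpolation inequality]\label{lem:interp}
Let $f$ be convex and $1$-smooth, with gradients $g,g',g^*$ at points $y,y',y^*$. Put $x=y-g$, and define $x',x^*$ likewise. Let
\[
V(y)=f(y)-f(y^*)-\ip{g^*}{y-y^*}-\tfrac12\norm{\nabla f(y)-g^*}^2 .
\]
Then, for $0\le w'\le w$,
\[
wV(y)-w'V(y')\le\ip{g-g^*}{w(x-x^*)-w'(x'-x^*)}.
\]
\end{lemma}
\begin{proof}
The inequality $f(y')\ge f(y)+\ip g{y'-y}+\frac12\norm{g'-g}^2$ \citep[Theorem~2.1.5]{Nes} rearranges to $V(y)-V(y')\le\ip{g-g^*}{x-x'}$. Add $w'$ times this to $w-w'$ times its case $y'=y^*$.
\end{proof}

We also use the minimax theorem of \citet{Sion}. Let $\mathcal A,\mathcal B$ be convex sets in finite-dimensional spaces, one of them compact. If $H(a,b)$ is real, continuous and convex in $a$, and continuous and concave in $b$, then $\inf_a\sup_bH=\sup_b\inf_aH$.

\begin{remark}[Contraction can fail for accelerated flows]\label{rem:acconest}
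\citet[Theorem~4.1(i)]{CVB} state that their ACCONEST flow contracts in a constant weighted Euclidean norm. We do not use this statement, and it fails at condition number $81$. For a scalar objective whose second derivative takes both extreme values, the Jacobians of that flow include
\[
J_1=\begin{bmatrix}-1&0\\-4/5&-1\end{bmatrix},\qquad J_2=\begin{bmatrix}-1&80/81\\-4/5&7/9\end{bmatrix}.
\]
If both satisfied $PJ+J^\top P\prec0$, so would $J_2+sJ_1^{-1}$ for all $s>0$, and this matrix would be invertible. But $J_1J_2$ has trace $-46/81$ and determinant $1/81$, so its eigenvalues are real and negative.
\end{remark}

\section{A semidefinite program and the complexity of optimization algorithms}
\label{sec:program}

Let $\psi(d,y)=\ip dy-\frac12\norm d^2$. For $0\le w'\le w$, define
\begin{equation}\label{eq:Phi}
\Phi(w,w';y,u)=\max_{d+e=u}\bigl\{w\,\psi(d,y)+w'\,\psi(e,y)\bigr\}.
\end{equation}
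This function is convex and positively homogeneous in $(w,w')$. It vanishes for $w=0$. For $w>0$, maximizing over $d$ gives
\begin{align}
\Phi&=w'\psi(u,y)+\frac{\norm{(w-w')y+w'u}^2}{2(w+w')}\label{eq:Phi1}\\
&=\frac{2ww'}{w+w'}\Bigl(\ip uy-\tfrac14\norm u^2\Bigr)+\frac{(w-w')^2}{2(w+w')}\norm y^2.\label{eq:Phi2}
\end{align}
Weights $w=(w^i_k)$ are \emph{admissible} if $0=w^i_0\le w^i_1\le\dots\le w^i_N$ and $w^i_N\ge c_i$ for each $i$. Let $v(w)$ be the least $v$ such that
\begin{equation}\label{eq:sdp}
\sum_i\Phi(w^i_k,w^i_{k-1};Y_i\xi,U_i\xi)+1_{\{k=N\}}\norm{R\xi}^2\le v\norm\xi^2
\qquad(\xi\in\R^p,\ k=1,\dots,N).
\end{equation}
Let $v_N$ be the infimum of $v(w)$ over admissible weights. The constraint for $k=1$ shows that $v_N\ge0$. By~\eqref{eq:Phi1} and a Schur complement, this is a semidefinite program in $mN+1$ scalar variables. Summing over columns extends~\eqref{eq:sdp} to matrices $\xi$.

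Fix admissible weights and $\bar v>v(w)$. Set
\[
X_i=Y_i-U_i,\qquad\alpha^i_k=1-\frac{w^i_{k-1}}{w^i_k},\qquad
P_k=\bar vI-\frac12\sum_iw^i_k(U_i^\top X_i+X_i^\top U_i),
\]
with $\alpha^i_k=1$ if $w^i_k=0$. Starting from $\hat\theta_0=0$ and $x^i_0=0$, iterate for $k=1,\dots,N$:
\begin{equation}\label{eq:alg}
\begin{aligned}
y^i_k&=(1-\alpha^i_k)x^i_{k-1}+(\alpha^i_kX_i+U_i)\hat\theta_{k-1},\\
g^i_k&=\nabla f_i(y^i_k),\qquad x^i_k=y^i_k-g^i_k,\\
\hat\theta_k&=\hat\theta_{k-1}-\tfrac12P_k^{-1}\sum_iw^i_k(\alpha^i_kX_i-U_i)^\top(g^i_k-U_i\hat\theta_{k-1}).
\end{aligned}
\end{equation}
The output is $\hat r=R\hat\theta_N$ and $\hat y^i=x^i_N+U_i\hat\theta_N$.

\begin{theorem}[Performance of the momentum method]\label{th:upper}
Each $P_k$ is positive definite. On every $1$-smooth instance, in every dimension, method~\eqref{eq:alg} satisfies $\E\le\bar v\norm\theta^2$.
\end{theorem}

In a \emph{round of width $Q$}, an algorithm obtains the value and gradient of each $f_i$ at up to $Q$ points. These points, and the final output, may be arbitrary functions of the answers from earlier rounds.

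\begin{theorem}[Matching lower bound]\label{th:lower}
Let $N,Q\ge1$, and let $n$ be sufficiently large in terms of $N$, $Q$ and the class. Every deterministic algorithm with $N-1$ rounds of width $Q$ has $\E\ge v_N$ on some $4$-smooth instance of dimension $n$ with $\norm\theta=1$.
\end{theorem}

\begin{remark}[Convex minimization]\label{rem:convex}
In the first example, \eqref{eq:sdp} reads $(w_k-w_{k-1})^2\le2v(w_k+w_{k-1})$. The largest solution is $w_k=vk(k+1)$, so $v_N=1/(N(N+1))$. This has the leading constant of the optimized gradient method \citep{KF}.
\end{remark}

\section{Rate-matching for Lipschitz optimization flows}
\label{sec:flows}

A flow evaluates gradients at a continuum of points. Picard iteration approximates it with $O(\ell T)$ very wide rounds, and the two theorems above remove the width.

\begin{theorem}[Every Lipschitz flow is matched by an explicit algorithm]\label{th:main}
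Suppose that some $\ell$-Lipschitz flow has accuracy $\varepsilon$ at time $T$ on $4$-smooth instances. Let $0<\delta\le1$ and
\[
N=\bigl\lceil19\,\ell T+\log(3\Gamma^2/\delta)\bigr\rceil+1 .
\]
Then $v_N<(\varepsilon+\delta)^2$. Consequently, with suitable weights, method~\eqref{eq:alg} evaluates each gradient $N$ times and satisfies
\[
\E\le(\varepsilon+\delta)^2\norm\theta^2
\]
on every $1$-smooth instance.
\end{theorem}

\begin{remark}[About Theorem~\ref{th:main}]\leavevmode
\begin{itemize}
\item\textbf{Exponential rates:} Accuracy $Ke^{-\gamma T}$, with $K\ge1$ and $\gamma\le\ell$, gives $N=O((\ell/\gamma)\log(K/\varepsilon)+\log(2\Gamma))$ for accuracy $\varepsilon\le1/2$. The overshoot $K$ enters only through its logarithm.
\item\textbf{Sharpness:} The order $\ell T$ cannot be improved. The flow of \citet{SBC}, started at time $1$, has $\ell=O(1)$ and $\E=O(T^{-2})$, while algorithms have error $\Omega(N^{-2})$.
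\item\textbf{Smoothness margin:} The flow must be valid for four times the actual smoothness constants. If a flow can be tuned for any $L$, it suffices to tune it for $4L$. The theorem says nothing about a class that becomes unsolvable at $4L$.
\item\textbf{Cost:} Computing the weights and applying the coefficient matrices, including $P_k^{-1}$, is not counted. None of these coefficients depends on $n$ or on the functions.
\end{itemize}
\end{remark}

For exponential convergence, the program reduces to one inequality. Call $\mu>0$ a \emph{contraction margin} of the class if there are $\lambda_1,\dots,\lambda_m\ge0$ with
\begin{equation}\label{eq:margin}
\sum_i\lambda_i\Bigl(\ip{U_i\xi}{Y_i\xi}-\tfrac14\norm{U_i\xi}^2+\mu\norm{Y_i\xi}^2\Bigr)\le-\norm\xi^2\qquad(\xi\in\R^p).
\end{equation}
This is a strict, weighted one-sided Lipschitz condition on the relation $Y\xi\mapsto U\xi$, relaxed by a term that accounts for smoothness.

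\begin{theorem}[Square-root law]\label{th:sqrt}
Let $R=I$ and $c_1=\dots=c_m=0$.
\begin{enumerate}
\item If $\mu$ is a contraction margin, then method~\eqref{eq:alg} with geometric weights satisfies
\[
\norm{\hat\theta_N-\theta}\le K'e^{-N\operatorname{arsinh}\sqrt\mu}\,\norm\theta\qquad(N\ge2)
\]
on $1$-smooth instances, where $K'$ depends only on the class, $\mu$ and $\lambda$.
\item Suppose that an $\ell$-Lipschitz flow has accuracy $Ke^{-\gamma T}$ at every time $T$ on $4$-smooth instances, with $\gamma>0$. Then every positive $\mu<\sinh^2\bigl(\gamma/(19\ell+\gamma)\bigr)$ is a contraction margin.
\end{enumerate}
\end{theorem}

\begin{remark}[Where contraction enters]
The flow need not contract, but its convergence forces~\eqref{eq:margin}, and the algorithm accelerates that inequality. In the second example of Section~\ref{sec:prelim}, the supremum of the margins is $\mu+\mu^2/4$, which gives the familiar rate $\sqrt\mu$. In the third example with a scalar coupling $\sigma\ne0$, it is $\sigma^2/4$, although neither function is strongly convex. For a network game, the same test applies to any matrix $M$.
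\end{remark}

\section{Discretizing linear time-varying flows by averaging}
\label{sec:linear}

Theorem~\ref{th:main} uses only the guarantee of the flow. For linear flows we can also keep the dynamics and allow arbitrary steps, as the implicit Euler method does under contraction. Consider
\begin{equation}\label{eq:lin}
\dot z=A(t)z-B(t)u,\qquad u=\nabla f(Cz),\qquad0\le t\le T,
\end{equation}
where $A,B$ are continuous matrix functions and $C$ is a matrix with blocks $C_i$. An \emph{equilibrium} $z^*$ satisfies $A(t)z^*=B(t)\nabla f(Cz^*)$ for all $t$. In this section, $D_i$ is the Bregman divergence of $f_i$ based at $C_iz^*$. Assume that, for some matrices $R,S$ and numbers $c_i\ge0$,
\begin{equation}\label{eq:guar}
\norm{R(z(T)-z^*)}^2+\sum_ic_iD_i(C_iz(T))\le\norm{S(z(0)-z^*)}^2
\end{equation}
in every dimension, for all convex $1$-smooth $f_i$, all equilibria and all initial states.

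Fix a grid $0=t_0<\dots<t_M=T$. An \emph{averaging rule} consists, for each $i$ and $k=0,\dots,M$, of a finitely supported probability measure $\nu^i_k$ on $[0,t_k]$ and a step function $\pi^i_k:[0,T]\to[0,1]$. We require that $\sum_k\pi^i_k=1$, and that $\pi^i_k=0$ on $[0,t_{k-1}]$ for $k\ge1$. The associated scheme is
\begin{equation}\label{eq:scheme}
\begin{aligned}
\dot z&=A(t)z-B(t)u,&u^i(t)&=\sum_k\pi^i_k(t)g^i_k,\\
x^i_k&=\int(C_iz-u^i)\,d\nu^i_k,\qquad&g^i_k&=\nabla f_i(x^i_k+g^i_k).
\end{aligned}
\end{equation}
Thus the linear dynamics receive averages of sampled gradients, and the sample points come from averages of the trajectory. Step $k$ is one equation for $g_k$.

\begin{theorem}[Transfer of guarantees on any grid]\label{th:linear}
Assume~\eqref{eq:guar}. For every grid and every $\delta>0$, there is an averaging rule with the following properties, for all $n$ and all convex $\sigma$-smooth $f_i$ with $0<\sigma<1$.
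\begin{enumerate}
\item Every step of~\eqref{eq:scheme} has a unique solution.
\item For every equilibrium and initial state, the scheme satisfies
\[
\norm{R(z(T)-z^*)}^2+(1-\sigma)\sum_ic_iD_i(x^i_M+g^i_M)\le\norm{S(z(0)-z^*)}^2+\delta\norm{z(0)-z^*}^2 .
\]
\end{enumerate}
\end{theorem}

\begin{remark}[About the averaging rule]
The proof extracts a dual certificate from~\eqref{eq:guar}, as in performance estimation, and reads it as a Markov chain on time. The rule is built from hitting probabilities of this chain. If the chain only moves forward, then $g_k$ is simply held on $(t_{k-1},t_k]$, as in the implicit Euler method. In general we do not claim that the scheme approximates individual trajectories.
\end{remark}

\section{Conclusion}
\label{sec:concl}

For linearly coupled smooth convex problems, a dimension-free guarantee for any Lipschitz flow yields a gradient complexity bound for an explicit method, at the price of a factor of four in smoothness. One semidefinite program supplies both the method and a lower bound. For linear flows, averaging gives an implicit discretization that inherits the guarantee on any grid.

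Two extensions remain open. The first is to remove the smoothness margin. This matters for proximal maps, which are gradients of $1$-smooth convex functions and leave no margin. The second is to count products with the coupling matrices, as is needed for communication bounds in distributed optimization.

\appendix
\section*{Appendix}

\section{Proof of Theorem~\ref{th:upper}}

Write
\[
\norm\xi_k^2=\ip\xi{P_k\xi}=\bar v\norm\xi^2-\sum_iw^i_k\bigl(\ip{U_i\xi}{Y_i\xi}-\norm{U_i\xi}^2\bigr).
\]
Choosing $d=u$ in~\eqref{eq:Phi} gives $\Phi\ge w\psi(u,y)$. Hence~\eqref{eq:sdp} implies, for $k\ge1$,
\begin{equation}\label{eq:Ppos}
\norm\xi_k^2\ge(\bar v-v(w))\norm\xi^2+\frac12\sum_iw^i_k\norm{U_i\xi}^2+1_{\{k=N\}}\norm{R\xi}^2 .
\end{equation}
So each $P_k$ is positive definite.

Let $V_i$ be the function of Lemma~\ref{lem:interp} for $f_i$ and $y^*=Y_i\theta$, so that $g^*=U_i\theta$ and $x^*=X_i\theta$. We show that
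\[
\mathcal L_k=\sum_iw^i_kV_i(y^i_k)+\norm{\theta-\hat\theta_k}_k^2,\qquad\mathcal L_0=\bar v\norm\theta^2,
\]
is nonincreasing. Fix $k$ and put $e^i=g^i_k-U_i\hat\theta_{k-1}$. With $\xi=\theta-\hat\theta_{k-1}$, the update~\eqref{eq:alg} gives
\[
g^i_k-U_i\theta=e^i-U_i\xi,\qquad
w^i_k(x^i_k-X_i\theta)-w^i_{k-1}(x^i_{k-1}-X_i\theta)=-w^i_k(e^i+\alpha^i_kX_i\xi).
\]
Lemma~\ref{lem:interp} therefore yields $\sum_iw^i_kV_i(y^i_k)+q(\theta-\hat\theta_{k-1})\le\mathcal L_{k-1}$, where
\[
q(\xi)=\norm\xi_{k-1}^2+\sum_iw^i_k\ip{e^i-U_i\xi}{e^i+\alpha^i_kX_i\xi}.
\]
For $k=1$ the lemma is used with $w'=0$, so $x^i_0$ plays no role.

Now let $\xi$ be arbitrary, and abbreviate $y=Y_i\xi$, $u=U_i\xi$, $w=w^i_k$ and $w'=w^i_{k-1}$. Since $\ip ab\ge-\frac14\norm{a-b}^2$,
\[
q(\xi)\ge\bar v\norm\xi^2-\sum_{i:\,w>0}\Bigl[w'\bigl(\ip uy-\norm u^2\bigr)+\frac{\norm{(w-w')y+w'u}^2}{4w}\Bigr].
\]
By~\eqref{eq:Phi1} and $w'\le w$, each bracket is at most $\Phi(w,w';y,u)$. Thus $q\ge0$ by~\eqref{eq:sdp}. The quadratic part of $q$ is $\norm\xi_k^2$, and~\eqref{eq:alg} says that its minimizer is $\hat\theta_k-\hat\theta_{k-1}$. It follows that $q(\theta-\hat\theta_{k-1})\ge\norm{\theta-\hat\theta_k}_k^2$, so $\mathcal L_k\le\mathcal L_{k-1}$.

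Finally, by smoothness,
\begin{align*}
D_i(\hat y^i)&\le D_i(y^i_N)+\ip{g^i_N-U_i\theta}{\hat y^i-y^i_N}+\tfrac12\norm{\hat y^i-y^i_N}^2\\
&=V_i(y^i_N)+\tfrac12\norm{U_i(\hat\theta_N-\theta)}^2 .
\end{align*}
Since $D_i\ge0$ and $c_i\le w^i_N$, inequality~\eqref{eq:Ppos} gives $\E\le\mathcal L_N\le\bar v\norm\theta^2$.\qed

\section{Proof of Theorem~\ref{th:lower}}

\paragraph*{Step 1: the dual solution.}
Let $\mathcal M_k(w)$ be the symmetric matrix of the quadratic form on the left of~\eqref{eq:sdp}. Then
\[
v(w)=\max_\rho\sum_k\operatorname{tr}(\mathcal M_k(w)\rho_k),
\]
where $\rho_k\succeq0$ and $\sum_k\operatorname{tr}\rho_k=1$. The sum is convex and continuous in $w$, and linear in $\rho$. We may therefore exchange $\inf_w$ and $\max_\rho$. The maximum is still attained, by upper semicontinuity and compactness.

Factor an optimal $\rho_k$ as $\theta_k\theta_k^\top$, with $\theta_k\in\R^{p\times p}$. Then $\sum_k\norm{\theta_k}^2=1$ and
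\[
v_N=\norm{R\theta_N}^2+\sum_i\inf_{w^i\text{ admissible}}G_i(w^i),\qquad
G_i(w)=\sum_k\Phi(w_k,w_{k-1};Y_i\theta_k,U_i\theta_k).
\]
Let $\beta_i$ be the minimum of $G_i$ over $0=w_0\le\dots\le w_N=1$. Each $G_i$ is positively homogeneous and $v_N$ is finite. Therefore $\beta_i\ge0$, and
\begin{equation}\label{eq:dual}
v_N=\norm{R\theta_N}^2+\sum_ic_i\beta_i .
\end{equation}

\paragraph*{Step 2: splitting the gradient at the solution.}
Fix $i$ and omit it from the notation in Steps 2 and 3. For splittings $U\theta_t=d_t+e_t$, $t=1,\dots,N$, define
\[
\Sigma_k(d)=\sum_{t\ge k}\psi(d_t,Y\theta_t)+\sum_{t>k}\psi(e_t,Y\theta_t).
\]
With $a_k=w_k-w_{k-1}$, definition~\eqref{eq:Phi} says that $G(w)=\max_d\sum_ka_k\Sigma_k(d)$. When $w_N=1$, the vector $a$ ranges over the probability simplex. Each $\Sigma_k$ is concave, so the minimax theorem gives $\beta=\sup_d\min_k\Sigma_k(d)$. The supremum is attained, since $\Sigma_1\to-\infty$ as $\norm d\to\infty$. Choose a splitting with
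\begin{equation}\label{eq:tails}
\Sigma_k\ge\beta\qquad(k=1,\dots,N).
\end{equation}

\paragraph*{Step 3: the hard functions.}
Let $O_1,\dots,O_N\in\R^{p\times n}$ be matrices whose $Np$ rows are orthonormal. They are common to all $i$ and will be chosen in Step 4. Set $\theta=\sum_t\theta_tO_t$, so that $\norm\theta=1$. Put
\[
s_0=e_1O_1,\qquad s_t=d_tO_t+e_{t+1}O_{t+1}\quad(1\le t<N),\qquad s_N=d_NO_N .
\]
Then
\[
\sum_{t=0}^Ns_t=U\theta,\qquad\Sigma_k=\sum_{t\ge k}\Bigl(\ip{s_t}{Y\theta}-\tfrac12\norm{s_t}^2\Bigr).
\]
Define the convex function
\begin{equation}\label{eq:hard}
f(y)=\ip{s_0}y+\max_{1\ge\tau_1\ge\dots\ge\tau_N\ge0}\Bigl\{\sum_{t=1}^N\Bigl(\tau_t\ip{s_t}y-\tfrac14\tau_t^2\norm{s_t}^2\Bigr)-\beta\tau_N\Bigr\}.
\end{equation}
It has four properties.

\emph{(a) It is $4$-smooth.} Let $\mathcal Sy=(\ip{s_t}y/\norm{s_t})_{t=1}^N$, with entry $0$ if $s_t=0$. The $s_t$ with even indices are mutually orthogonal, and so are those with odd indices. Hence $\norm{\mathcal S}^2\le2$. The maximum in~\eqref{eq:hard} equals $\chi^*(\mathcal Sy)$, where
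\[
\chi(\zeta)=\tfrac14\norm\zeta^2+\inf\{\beta\tau_N:\ \tau\text{ feasible},\ \tau_t\norm{s_t}=\zeta_t\text{ for all }t\}.
\]
This function is closed and $\frac12$-strongly convex, so its conjugate $\chi^*$ is $2$-smooth. This proves (a). Moreover, $\nabla f(y)=s_0+\sum_t\tau_ts_t$ for any maximizer $\tau$.

\emph{(b) It satisfies $\nabla f(Y\theta)=U\theta$.} The feasible set of $\tau$ is a simplex with vertex $(1,\dots,1)$. Its other vertices are reached along the directions $-(1_{\{t\ge k\}})_t$. At $y=Y\theta$, the derivative of the concave objective at $(1,\dots,1)$ in the $k$th direction is $\beta-\Sigma_k$. This is nonpositive by~\eqref{eq:tails}. So $(1,\dots,1)$ is a maximizer, which proves (b) and gives
\[
f(Y\theta)=\ip{U\theta}{Y\theta}-\tfrac14\sum_{t\ge1}\norm{s_t}^2-\beta .
\]

\emph{(c) If $yO_t^\top=0$ for all $t\ge k$, then $f(y)$ and $\nabla f(y)$ are determined by $y$ and $O_1,\dots,O_k$.} Indeed, $\ip{s_t}y=0$ for $t\ge k$. Since $\beta\ge0$, setting $\tau_t=0$ for $t\ge k$ does not decrease the objective. The remaining problem involves only $s_0,\dots,s_{k-1}$.

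\emph{(d) If $yO_N^\top=0$, then $D(y)\ge\beta$.} The choice $\tau=(1,\dots,1,0)$ gives $f(y)\ge\ip{U\theta}y-\frac14\sum_{1\le t<N}\norm{s_t}^2$. Combine this with the value of $f(Y\theta)$ from (b).

\paragraph*{Step 4: the resisting oracle.}
For $k=1,\dots,N-1$, wait until the algorithm submits the queries of round $k$. Choose the rows of $O_k$ orthogonal to the rows of $O_1,\dots,O_{k-1}$ and to the rows of all queries so far. Answer according to (c). After the output is submitted, choose $O_N$ in the same way, with rows also orthogonal to those of the output. The number of rows involved is bounded in terms of $N$, $Q$ and the class, so these choices are possible for large $n$.

By (a) and (b), the result is a $4$-smooth instance. By (c), all answers were correct for it. Finally,
\[
\norm{\hat r-R\theta}\ge\norm{(\hat r-R\theta)O_N^\top}=\norm{R\theta_N}.
\]
Together with (d) and~\eqref{eq:dual}, this gives $\E\ge v_N$.\qed

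\section{Proof of Theorem~\ref{th:main}}

Consider a $4$-smooth instance with $\norm\theta\le1$. Then $\norm{\nabla f(0)}\le\norm{U\theta}+4\norm{Y\theta}\le5\Gamma$. So the solution of~\eqref{eq:flow} satisfies $\norm{\dot z}\le6\ell\Gamma+5\ell\norm z$. With $b=\frac65\Gamma e^{5\ell T}$, Gronwall's inequality gives $\norm z\le b$ and $\norm{\dot z}\le5\ell b$ on $[0,T]$.

Divide $[0,T)$ into $Q$ equal intervals, and let $\underline s$ be the left endpoint of the one that contains $s$. Define $z_0=0$ and
\[
z_{j+1}(t)=\int_0^tF\bigl(s,z_j(s),\nabla f(C(z_j(\underline s)))\bigr)\,ds .
\]
Each iterate costs one round of width $Q$. Let $\Delta_j(t)=\sup_{s\le t}\norm{z_j(s)-z(s)}$. Since $\norm{z_j(\underline s)-z(s)}\le\Delta_j(s)+5\ell bT/Q$,
\[
\Delta_{j+1}(t)\le5\ell\int_0^t\Delta_j(s)\,ds+\eta,\qquad\eta=20\ell^2T^2b/Q .
\]
By induction, $\Delta_j(t)\le b(5\ell t)^j/j!+\eta e^{5\ell t}$. Now use $a^j/j!\le e^{ea-j}$ and $5+5e<19$. For a sufficiently large $Q$ that does not depend on $n$ or on the instance,
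\[
\Delta_{N-1}(T)\le2\Gamma e^{19\ell T-(N-1)}\le\frac{2\delta}{3\Gamma}.
\]

Each $D_i$ is nonnegative and $4$-smooth, so $\norm{\nabla D_i}^2\le8D_i$. Hence $\sqrt{D_i}$ is $\sqrt2$-Lipschitz, and $\sqrt\E$ is a $\sqrt{2\Gamma}$-Lipschitz function of the output. The algorithm that returns $O(z_{N-1}(T))$ therefore has
\[
\sqrt\E\le\varepsilon+\tfrac{2\sqrt2}3\,\delta
\]
on all the instances considered, in every dimension. It uses $N-1$ rounds of width $Q$. Theorem~\ref{th:lower} gives $v_N<(\varepsilon+\delta)^2$. Choose admissible weights with $v(w)<\bar v=(\varepsilon+\delta)^2$ and apply Theorem~\ref{th:upper}.\qed

\section{Proof of Theorem~\ref{th:sqrt}}

Given $\mu>0$, put $r=e^{2\operatorname{arsinh}\sqrt\mu}$, so that $\mu=(r-1)^2/(4r)$. By~\eqref{eq:Phi2},
\begin{equation}\label{eq:ratio}
\Phi(w,w';y,u)\ge\frac{2ww'}{w+w'}\Bigl(\ip uy-\tfrac14\norm u^2+\mu\norm y^2\Bigr)\qquad\text{if }w\ge rw',
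\end{equation}
with equality if $w=rw'$. The prefactor is read as $0$ when $w=0$.

We first prove (i). Take $w^i_k=\lambda_ir^{k+1-N}$ for $k\ge1$. For $k\ge2$, \eqref{eq:margin} and~\eqref{eq:ratio} bound the sum of the $\Phi$ terms in~\eqref{eq:sdp} by $-r^{k-N}\norm\xi^2$. These constraints thus hold with $v=0$, including the one for $k=N$. For $k=1$ the left side is $\frac12r^{2-N}\sum_i\lambda_i\norm{Y_i\xi}^2$. Hence $v(w)=O(r^{-N})$, and Theorem~\ref{th:upper} gives (i).

We now prove (ii). Let $r_0=e^{2\gamma/(19\ell+\gamma)}$, so that $r<r_0$. Apply Theorem~\ref{th:main} with $\delta=e^{-\gamma T}$. As $T\to\infty$, this gives arbitrarily large $N=(19\ell+\gamma)T+O(1)$ with $v_N=O(r_0^{-N})$. We can therefore fix $N$ and admissible weights with $v(w)<(r-1)r^{-N}$. Put
\[
W_i=\sum_{k=1}^Nr^{-k}w^i_k,\qquad W_i'=\sum_{k=1}^Nr^{-k}w^i_{k-1}\le W_i/r .
\]
Multiply the $k$th constraint in~\eqref{eq:sdp} by $r^{-k}$ and sum over $k$. Convexity and homogeneity of $\Phi$ give
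\[
\sum_i\Phi(W_i,W_i';Y_i\xi,U_i\xi)\le\Bigl(\frac{v(w)}{r-1}-r^{-N}\Bigr)\norm\xi^2 .
\]
The coefficient on the right is negative. By~\eqref{eq:ratio}, a common positive multiple of the numbers $2W_iW_i'/(W_i+W_i')$ satisfies~\eqref{eq:margin}.\qed

\section{Proof of Theorem~\ref{th:linear}}

\paragraph*{Step 1: a finite inequality.}
Take a fine grid $0=s_0<\dots<s_J=T$ of mesh $h$ that contains every $t_k$. A \emph{record} consists of a dimension $n$, a state $z(0)$, inputs $u_0,\dots,u_J$, and real numbers $\phi^i_j$. Let $z$ solve $\dot z=Az-Bu$ with $u=u_j$ on $(s_{j-1},s_j]$, and put $\xi_j=Cz(s_j)-u_j$. Add an index $*$ at which $u$, $\xi$ and $\phi$ vanish. Define
\[
E^i_{jl}=\phi^i_j+\ip{u^i_j}{\xi^i_l-\xi^i_j}-\phi^i_l,\qquad\eta=\max_{i,j,l}E^i_{jl}\ge0 .
\]
We claim that, for small $h$, there is a constant $W$ such that every record satisfies
\begin{equation}\label{eq:finite}
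\mathcal Q:=\norm{Rz(T)}^2+\sum_ic_i\phi^i_J-\norm{Sz(0)}^2-\tfrac\delta2\norm{z(0)}^2\le W\eta .
\end{equation}

Given a record, set
\[
\varphi_i(\xi)=\max\Bigl\{0,\ \max_j\bigl(\phi^i_j+\ip{u^i_j}{\xi-\xi^i_j}-\eta\bigr)\Bigr\},\qquad
\hat f_i(y)=\min_\xi\bigl\{\varphi_i(\xi)+\tfrac12\norm{y-\xi}^2\bigr\}.
\]
We have $\varphi_i\ge\varphi_i(0)=0$. So $\hat f_i$ is convex and $1$-smooth, with minimum $\hat f_i(0)=0$. Also $\varphi_i(\xi^i_j)\le\phi^i_j+\eta$, so $u^i_j$ is a $2\eta$-subgradient of $\varphi_i$ at $\xi^i_j$. The vector $g=\nabla\hat f_i(\xi^i_j+u^i_j)$ is a subgradient at $\xi^i_j+u^i_j-g$. Adding the two subgradient inequalities gives
\[
\norm{\nabla\hat f_i(C_iz(s_j))-u^i_j}^2\le2\eta .
\]

Let $\hat z$ solve~\eqref{eq:lin} for $\hat f$, starting at $z(0)$. Put $Z=\sup_t\norm{z(t)}$ and $\Delta=\sup_t\norm{z(t)-\hat z(t)}$. Below, $K$ denotes constants that do not depend on the record or on $h$. We have $\norm{\dot z}\le K(Z+\sqrt\eta)$, and hence $\norm{u-\nabla\hat f(Cz)}\le K(\sqrt\eta+hZ)$. Gronwall's inequality gives $\Delta\le K(\sqrt\eta+hZ)$ and $Z\le K\norm{z(0)}+\Delta$. Therefore, for small $h$,
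\[
\Delta\le K\bigl(\sqrt\eta+h\norm{z(0)}\bigr).
\]
Keeping only the $J$th affine piece of $\varphi_i$ and completing a square gives
\[
\hat f_i(C_i\hat z(T))\ge\phi^i_J-\eta-\tfrac12\norm{C_i(\hat z(T)-z(T))}^2 .
\]
Now~\eqref{eq:guar}, applied to $\hat f$ with $z^*=0$, yields
\[
\mathcal Q\le K\bigl(\eta+\Delta^2+\Delta\norm{z(0)}\bigr)-\tfrac\delta2\norm{z(0)}^2 .
\]
Young's inequality proves~\eqref{eq:finite} for small $h$. Fix such a fine grid.

\paragraph*{Step 2: a certificate.}
Concatenating the columns of two records and adding their numbers $\phi$ adds their vectors $(\mathcal Q,E)$. Scaling a record scales this vector. So these vectors form a convex cone. By~\eqref{eq:finite} and the minimax theorem, there are $\lambda^i_{jl}\ge0$ with sum $W$ such that $\mathcal Q\le\sum\lambda^i_{jl}E^i_{jl}$ for all records.

For $0\le j,l\le J$, let $\Lambda^i_{jl}=-\lambda^i_{jl}$ if $j\ne l$. Let $\Lambda^i_{jj}=\sum_{l\ne j}\lambda^i_{jl}$, where this sum includes $l=*$. Row $j$ of $\Lambda^i$ sums to $\lambda^i_{j*}$. The numbers $\phi$ are unconstrained, so their coefficients must cancel. This says that column $l$ sums to $\lambda^i_{*l}+c_i1_{\{l=J\}}$.

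Increase each $\Lambda^i_{00}$ by the same small positive amount. Since $\ip{u_0}{\xi_0}\le\frac14\norm{Cz(0)}^2$, we obtain, for all initial states and inputs,
\begin{equation}\label{eq:cert}
\norm{Rz(T)}^2+\sum_{i,j,l}\Lambda^i_{jl}\ip{u^i_j}{\xi^i_l}\le\norm{Sz(0)}^2+\delta\norm{z(0)}^2 .
\end{equation}
All row and column sums are nonnegative, and row $0$ now has a positive sum.

\paragraph*{Step 3: the averaging rule.}
Fix $i$ and omit it. Consider the Markov chain that moves from $l$ to $j\ne l$ with probability $-\Lambda_{jl}/\Lambda_{ll}$, and is otherwise killed. If $\Lambda_{ll}=0$, the column vanishes and the chain is killed at once. Let $H^k_l$ be the probability that the chain started at $l$ visits $I_k=\{j:s_j\le t_k\}$. Then $H^k=1$ on $I_k$, and $H^k$ is nondecreasing in $k$. Put
\[
\omega^k_l=\sum_jH^k_j\Lambda_{jl},\qquad w_k=\sum_l\omega^k_l,
\]
and set $H^{-1}=0$, $\omega^{-1}=0$ and $w_{-1}=0$.

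For $l\notin I_k$, conditioning on the first move gives $\omega^k_l=0$. For $l\in I_k$, the number $\omega^k_l$ is at least the sum of column $l$, so it is nonnegative. Since $w_k=\sum_jH^k_j\sum_l\Lambda_{jl}$, we have $0<w_0\le\dots\le w_M$. Also $w_M\ge c$, because $w_M$ is the sum of all entries of $\Lambda$.

Let $\nu_k$ give mass $\omega^k_l/w_k$ to $s_l$. Let $\pi_k$ equal $H^k_j-H^{k-1}_j$ on $(s_{j-1},s_j]$, and at $s_0$ when $j=0$. This defines an averaging rule. For arbitrary $g_0,\dots,g_M$, define $u$, $z$ and $x_k$ by the first three equations of~\eqref{eq:scheme}. Then
\[
\sum_{j,l}\Lambda_{jl}\ip{u_j}{\xi_l}=\sum_k\Bigl\langle g_k,\sum_l(\omega^k_l-\omega^{k-1}_l)\xi_l\Bigr\rangle=\sum_k\ip{g_k}{w_kx_k-w_{k-1}x_{k-1}} .
\]
Restoring $i$, inequality~\eqref{eq:cert} becomes
\begin{equation}\label{eq:coarse}
\norm{Rz(T)}^2+\sum_{i,k}\ip{g^i_k}{w^i_kx^i_k-w^i_{k-1}x^i_{k-1}}\le\norm{Sz(0)}^2+\delta\norm{z(0)}^2 .
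\end{equation}

\paragraph*{Step 4: conclusion.}
By causality, $x_k=\zeta_k-\mathcal N_kg_k$, where $\mathcal N_k$ is a fixed matrix and $\zeta_k$ is linear in $z(0),g_0,\dots,g_{k-1}$. Apply~\eqref{eq:coarse} with $z(0)=0$ and only $g_k$ nonzero. This shows that $\mathcal N_k$ is monotone for the inner product that weights block $i$ by $w^i_k$. Step $k$ of the scheme is the inclusion
\[
\zeta_k\in\partial f^*(g_k)-g_k+\mathcal N_kg_k,
\]
where $\partial f^*$ stacks the subdifferentials of the conjugates $f_i^*$. In the same inner product, $\partial f^*-I$ is maximal monotone and $(1/\sigma-1)$-strongly monotone. Adding a monotone linear map preserves both properties, so the inclusion has exactly one solution. This proves (i).

For (ii), let $g^*=\nabla f(Cz^*)$ and $x^*=Cz^*-g^*$. Both averages preserve constants. Hence $z-z^*$, $g_k-g^*$ and $x_k-x^*$ satisfy the same linear equations as $z$, $g_k$ and $x_k$, and~\eqref{eq:coarse} applies to them. By Lemma~\ref{lem:interp} and telescoping, the sum in~\eqref{eq:coarse} is at least $\sum_iw^i_MV_i(x^i_M+g^i_M)$. Finally, $\sigma$-smoothness gives $\frac12\norm{\nabla D_i}^2\le\sigma D_i$, so $V_i\ge(1-\sigma)D_i\ge0$. Since $w^i_M\ge c_i$, this proves (ii).\qed

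\end{document}
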